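# ON THE OPTIMALITY OF MIRROR DESCENT IN ARBITRARY NORMED SPACES FOR CONVEX AND QUASICONVEX FUNCTIONALS WITH A LIPSCHITZ SUBGRADIENT

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Convergence estimates for first-order methods usually rest on two things: an upper model of the objective, and a prox-function suited to the norm. When the gradient is $L$-Lipschitz, the model is quadratic. Stonyakin [1] also allowed the gradient to have jumps, of total size at most $\delta$ along each segment. For a suitable subgradient $g$ at $x$ he obtained
$$|f(y)-f(x)-\langle g,y-x\rangle|\le \tfrac L2\|y-x\|^2+\delta\|y-x\|. \tag{1}$$
He then showed that, for quasiconvex $f$ on any finite-dimensional normed space, mirror descent with normalized steps reaches the accuracy
$$f(x)-f(x_*)\le \varepsilon(\|\nabla f(x_*)\|_*+\delta)+\tfrac12L\varepsilon^2 \tag{2}$$
in $O(\varepsilon^{-2})$ steps, with a constant determined by the prox-function. The method is described in [1] as optimal, with a reference to [2]. There are two reasons why the known lower bounds do not give this conclusion.

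The first concerns the norm. Sharp lower bounds are known for particular geometries, such as $\ell_p$ and Schatten norms [2–5]. In a general space they are obtained by finding a copy of $\ell_p^n$ inside it, so by the Maurey–Pisier theorem [6] they reflect the *Rademacher* cotype. The existence of prox-functions is governed by the *martingale* cotype [7], which can be infinite when the Rademacher cotype is $2$ (see [8]). Mirror descent is nearly optimal in every geometry for online learning [9], where the adversary may change the objective at every step. For a single objective, Sridharan [10] proved this under additional assumptions that make the two notions agree. To our knowledge the general case has remained open, even for Lipschitz convex functionals.

The second concerns the class. The standard hard functional for $N$ steps has $N$ kinks along some segments. Rescaled to total jump $\delta$, it gives only the lower bound $\delta N^{-3/2}$ in Euclidean space, whereas (2) gives $\delta N^{-1/2}$.

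The main result of this paper (Theorem 3) closes both gaps. Take any family of normed spaces of unbounded dimension, and let $q\in[2,\infty]$ be the best order of uniform convexity of prox-functions on their unit balls (Definition 1). The best dimension-free error of randomized methods with $N$ queries is as follows, up to a factor $N^{o(1)}$.

| Objective functional | Optimal error |
|---|---|
| convex and $1$-Lipschitz | $N^{-1/q}$ |
| quasiconvex, $(\delta,L)$-Lipschitz subgradient | $\delta N^{-1/q}+LN^{-2/q}$ |
| convex, $(\delta,L)$-Lipschitz subgradient | $\delta N^{-1/q}+LN^{-1-2/q}$ |

Mirror descent attains the first two rates, and its accelerated version attains the third. These upper bounds are standard; the contribution is the lower bounds. In the first row the lower bound is exactly $(N+1)^{-1/q}$, for every $N$.

The proof has two parts. Theorem 1 is an adaptive analog of the Maurey–Pisier theorem: a resisting oracle can always behave as it would in $\ell_q$, even if the spaces do not contain $\ell_q^n$. Theorem 2 constructs hard functionals in the class of [1], including a convex piecewise linear one with polylogarithmic total jump.

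Throughout, $\mathcal X$ is a family of finite-dimensional real normed spaces of unbounded dimension. For $E\in\mathcal X$, the unit balls of $E$ and $E^*$ are $B$ and $B^*$, and $\partial f$ is the Clarke subdifferential. The symbols $\omega_1,\omega_2,\dots$ denote independent uniform random signs. A finite sequence is *predictable* if its $t$-th term depends only on $\omega_1,\dots,\omega_{t-1}$.

## 2. On an adaptive analog of the Maurey–Pisier theorem for the best order of a prox-function

In this section we show how the absence of good prox-functions produces a strategy for a resisting oracle.

**Definition 1.** Let $r\ge2$. A *prox-function of order $r$ with bound $\Theta$* is a lower semicontinuous convex function $d:B\to[0,\Theta]$ such that
$$d\Big(\frac{x+y}2\Big)\le\frac{d(x)+d(y)}2-\|x-y\|^r\qquad\forall x,y\in B. \tag{3}$$
The order $r$ is *admissible* if all spaces of $\mathcal X$ have such functions with a common bound $\Theta$. Let $q=q(\mathcal X)$ be the infimum of the admissible orders, with $q=\infty$ and $1/q=0$ if there are none.

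Since $\|x-y\|\le2$ on $B$, every $r>q$ is admissible.

**Example 1.** For $\mathcal X=\{\ell_p^n\}_{n\ge1}$ we have $q=\max\{p,2\}$ if $1<p<\infty$, and $q=\infty$ if $p\in\{1,\infty\}$. For the finite-dimensional subspaces of an infinite-dimensional Banach space, $q$ is the infimum of its martingale cotypes. It is finite exactly when the space is superreflexive [7].

If $\psi$ is the sum of $\beta d$ and an affine function, and $z$ minimizes $\psi$ on $B$, then (3) gives
$$\psi(y)\ge\psi(z)+2\beta\|y-z\|^r\qquad\forall y\in B. \tag{4}$$
We recall the usual estimate for mirror descent.

**Lemma 1.** *Let $d$ be a prox-function of order $r$ with bound $\Theta$. Let $g_1,\dots,g_m\in B^*$ and $\beta=m^{1-1/r}$, and let $x_t$ minimize $\psi_{t-1}=\beta d+\langle g_1+\dots+g_{t-1},\cdot\rangle$ on $B$. Then*
$$\sum_{t=1}^m\langle g_t,x_t\rangle+\Big\|\sum_{t=1}^m g_t\Big\|_*\le(\Theta+1)m^{1-1/r}. \tag{5}$$
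*In particular, every predictable sequence $g_t\in B^*$ satisfies*
$$\mathbb E\Big\|\sum_{t=1}^m\omega_tg_t\Big\|_*\le(\Theta+1)m^{1-1/r}. \tag{6}$$

*Proof.* Put $s=\|x_{t+1}-x_t\|$. By (4),
$$\min\psi_t-\min\psi_{t-1}\ge\langle g_t,x_t\rangle+2\beta s^r-s\ge\langle g_t,x_t\rangle-m^{-1/r}.$$
Sum over $t$, using $\min\psi_0\ge0$ and $\min\psi_m\le\beta\Theta-\|\sum g_t\|_*$. This gives (5). For (6), apply (5) to $\omega_tg_t$ and take expectations. ∎

**Definition 2.** Let $n\ge1$ and $\rho,\eta\in(0,1)$. The game $\Gamma(n,\rho,\eta)$ in $E$ has $n$ rounds. In round $t$ the *searcher* names a probability measure $\nu_t$ on $B$. The *oracle* then names $g_t\in B^*$ with
$$\int|\langle g_t,x\rangle|\,d\nu_t(x)\le\eta.$$
The oracle wins if, at the end, some $\bar x\in B$ satisfies $|\langle g_t,\bar x\rangle-\rho|\le\eta$ for all $t$.

In $\ell_q^k$ with $q<\infty$ and $k$ large, the oracle wins with $\rho=n^{-1/q}$ by naming distinct coordinate functionals. The same threshold can be approached in every family.

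**Theorem 1.** *For every $n\ge1$, $\eta\in(0,1)$ and $0<\rho<n^{-1/q}$, there is a space $E\in\mathcal X$ in which the oracle has a winning strategy in $\Gamma(n,\rho,\eta)$.*

For the proof we need trees of functionals with almost exactly prescribed values.

**Definition 3.** Fix $r>2$, and let $\varepsilon\in(0,1)$ and $V\subset B$. An *$\varepsilon$-tree of depth $D$ over $V$* consists of predictable sequences $g_t\in B^*$ and $s_t\in[-1,1]$, $t\le D$, and points $x_\omega\in V$, $\omega\in\{\pm1\}^D$, such that
$$|\langle g_t,x_\omega\rangle-s_t-\omega_t\varepsilon|\le\varepsilon^r\qquad\text{for all }t\text{ and }\omega. \tag{7}$$
A tree of depth $0$ is a point of $V$.

The next lemma adapts known arguments to the two-sided condition (7). Steps 1 and 2 follow Littlestone [11] and Rakhlin, Sridharan and Tewari [12]. Steps 3 and 4 follow Pisier [7]; see also [9].

**Lemma 2.** *Let $2<r<q$. There are arbitrarily small $\varepsilon>0$ for which some $E\in\mathcal X$ has an $\varepsilon$-tree over $B$ of depth at least $\varepsilon^{-r}$.*

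*Proof.* Suppose instead that, for all $\varepsilon\le\varepsilon_0<1$, every such tree in every $E\in\mathcal X$ has depth less than $\varepsilon^{-r}$. We show that each $r'>r$ is admissible, which contradicts $r<q$. Constants below depend only on $r,r',\varepsilon_0$.

*Step 1: prediction with few corrections.* Fix $\varepsilon\le\varepsilon_0$. The *rank* of $V\subset B$ is the largest depth of an $\varepsilon$-tree over $V$; the empty set has rank $-1$. Take an $\varepsilon^r$-net of $[-1,1]$ with at most $2\varepsilon^{-r}$ points. For $g\in B^*$ and a net point $z$, put
$$V(g,z)=\{x\in V:|\langle g,x\rangle-z|\le\varepsilon^r\}.$$

If $V\ne\emptyset$ and both $V(g,z)$ and $V(g,z')$ have the same rank as $V$, then $|z-z'|<2\varepsilon$. Indeed, if $z-z'\ge2\varepsilon$, put $\theta=2\varepsilon/(z-z')$. Joining their trees under the root $g_1=\theta g$, $s_1=\theta(z+z')/2$ would give a deeper tree over $V$.

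Hence there is a number $\pi(V,g)\in[-1,1]$ within $\varepsilon$ of every $z$ for which the rank does not drop. Put $\pi(\emptyset,g)=0$. If $x\in V$ and $|\langle g,x\rangle-\pi(V,g)|>2\varepsilon$, then the net point $z$ nearest to $\langle g,x\rangle$ gives a set $V(g,z)\ni x$ of smaller rank.

A *code* is a list of at most $\varepsilon^{-r}$ pairs $(t,z)$, with distinct times $t\le m$ and net points $z$. It turns a sequence $g_1,\dots,g_m\in B^*$ into numbers as follows. Start with $V=B$. At a listed time, output $z$ and replace $V$ by $V(g_t,z)$. At any other time, output $\pi(V,g_t)$.

For a fixed code, the $t$-th output depends only on $g_1,\dots,g_t$. By the rank argument, for every sequence and every $x\in B$, some code has all its outputs within $2\varepsilon$ of $\langle g_t,x\rangle$. There are at most $(1+2m\varepsilon^{-r})^{\varepsilon^{-r}}$ codes.

*Step 2: chaining.* Let $g_t\in B^*$ be predictable, with at most $m$ nonzero terms for every $\omega$. Apply the codes to the nonzero terms, and output $0$ at the others. Each code then gives a predictable sequence.

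Use the scales $\varepsilon_l=2^{-l}\varepsilon_0$ for $0\le l\le J$, where $J$ is the first index with $\varepsilon_J\le m^{-1/r}$. For $x\in B$, choose an accurate code at each scale, with outputs $\pi_t^l$. Then
$$\Big|\langle g_t,x\rangle-\pi_t^0-\sum_{l=1}^J(\pi^l_t-\pi_t^{l-1})\Big|\le2\varepsilon_J,\qquad|\pi_t^l-\pi_t^{l-1}|\le6\varepsilon_l.$$
For every pair of codes at consecutive scales, clip the difference of their outputs to $[-6\varepsilon_l,6\varepsilon_l]$. This does not affect the accurate pairs. At scale $l$ we get $K_l$ predictable sequences, with $\ln K_l\le C\varepsilon_l^{-r}\ln(2m)$.

For $K$ predictable scalar sequences with $\sum a_t^2\le\sigma^2$, the exponential moment bound gives $\mathbb E\max\sum\omega_ta_t\le\sigma\sqrt{2\ln K}$. Since $r>2$, it follows that
$$\mathbb E\Big\|\sum\omega_tg_t\Big\|_*\le2m\varepsilon_J+C\sqrt{m\ln(2m)}\sum_{l=0}^J\varepsilon_l^{1-r/2}\le C'm^{1-1/r}\sqrt{\ln(2m)}. \tag{8}$$

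*Step 3: terms of different sizes.* Put $p=r'/(r'-1)$, so that $p(1-1/r)<1$. Suppose first that $\sum\|g_t\|_*^p\le1$ for all $\omega$. At most $2^{(i+1)p}$ terms have norm in $(2^{-i-1},2^{-i}]$. Apply (8) to each such group and sum over $i\ge0$. The series converges, so $\mathbb E\|\sum\omega_tg_t\|_*\le C_1$.

For an arbitrary predictable sequence, put $\Sigma_t=\sum_{s\le t}\|g_s\|_*^p$, and let $\Sigma$ be the full sum. Terms with $\|g_t\|_*^p>1/2$ have total norm at most $2\Sigma$. Group the other terms by the value of $k=\lfloor2\Sigma_t\rfloor$.

Membership in a group is predictable, and the $p$-th powers of the norms in a group sum to at most $1$. Conditioning on the signs before its first term, we see that group $k$ contributes at most $C_1\Pr(\Sigma\ge k/2)$. Thus, with $C_2=2C_1+2$,
$$\mathbb E\Big\|\sum\omega_tg_t\Big\|_*\le C_1+C_2\,\mathbb E\sum\|g_t\|_*^p. \tag{9}$$

*Step 4: the prox-function.* For $\theta\in E^*$, define
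$$\Psi(\theta)=\sup\mathbb E\Big[\Big\|\theta+\sum\omega_tg_t\Big\|_*-C_2\sum\|g_t\|_*^p\Big],$$
where the supremum is over all finite predictable sequences. By (9), $\|\theta\|_*\le\Psi(\theta)\le\|\theta\|_*+C_1$. Considering sequences with first term $g$ gives
$$\tfrac12\Psi(\theta+g)+\tfrac12\Psi(\theta-g)\le\Psi(\theta)+C_2\|g\|_*^p.$$

Put $d(x)=C_1+\sup_\theta\{\langle\theta,x\rangle-\Psi(\theta)\}$. This function is convex and lower semicontinuous, and $0\le d\le C_1$ on $B$. Use $\theta+g$ in $d(x)$ and $\theta-g$ in $d(y)$, and take the supremum over $\theta$ and $g$:
$$\frac{d(x)+d(y)}2-d\Big(\frac{x+y}2\Big)\ge\sup_g\Big\{\frac{\langle g,x-y\rangle}2-C_2\|g\|_*^p\Big\}=c\|x-y\|^{r'}.$$
So $d/c$ is a prox-function of order $r'$ whose bound does not depend on $E$. ∎

The idea of the proof of Theorem 1 is the following. A signed sum of $m$ functionals along a tree pairs with any previously chosen point at scale $\sqrt m$. If $q>2$, its natural normalization $m^{1-1/q}$ is much larger, so normalized block sums are legal moves for the oracle. Iterating a supposed winning strategy of the searcher then removes all losses in the constants.

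*Proof of Theorem 1.* **The case $q=2$.** Dvoretzky's theorem [13] states that, for given $k$ and $\theta<1$, every normed space of sufficiently large dimension has a $k$-dimensional subspace with a Euclidean norm $|\cdot|$ satisfying $\theta|g|\le\|g\|\le|g|$. Choose such a subspace $Y\subset E^*$ with $\theta=\rho\sqrt n$ and $k\ge n+\eta^{-2}$.

The oracle names orthonormal vectors of $Y$. A uniformly random unit vector $g$ orthogonal to the earlier ones satisfies $\mathbb E|\langle g,x\rangle|\le(k-n)^{-1/2}\le\eta$ for all $x\in B$. Hence a legal move always exists.

The linear form $\sum c_tg_t\mapsto\rho\sum c_t$ has norm at most $\rho\sqrt n/\theta=1$. By the Hahn–Banach theorem it is given by a point $\bar x\in B$, so the oracle wins.

**The case $q>2$.** A game of finite length is determined. Suppose, then, that the searcher has a winning strategy in every $E\in\mathcal X$.

In a play won by the searcher, the compact convex set $\{(\langle g_t,x\rangle)_{t\le n}:x\in B\}$ misses the cube $[\rho-\eta,\rho+\eta]^n$. Separating the two gives numbers $c_t$ with $\|\sum c_tg_t\|_*+\eta\sum|c_t|<\rho\sum c_t$. After rescaling,
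$$\sum c_t=\frac1\rho,\qquad\sum|c_t|\le\frac1\eta,\qquad\sum c_tg_t\in B^*. \tag{10}$$

Choose $\kappa>0$ so small that
$$(1-\kappa\ln n)\Big(\frac12-\frac1q\Big)>\kappa\ln\frac1\eta.$$
Next choose $r\in(2,q)$ and $b$ with
$$\frac1r-b<\kappa\ln\frac{n^{-1/q}}\rho,$$
where $0<b<1/q$ if $q<\infty$, and $b=0$ if $q=\infty$. There is a constant $C\ge1$ such that $\mathbb E\|\sum_{t\le m}\omega_tg_t\|_*\le Cm^{1-b}$ for all $m$, all $E$ and all predictable $g_t\in B^*$. This follows from (6), or from the triangle inequality if $b=0$.

By Lemma 2, take an $\varepsilon$-tree of depth at least $M=\varepsilon^{-r}$, and put
$$j=\lfloor\kappa\ln M\rfloor,\qquad m=\lfloor Mn^{-j}\rfloor,\qquad\rho_0=\frac{\varepsilon m^b}{4C},\qquad\eta_0=2jm^{b-1/2}.$$
As $\varepsilon\to0$, our choices give
$$\eta_0\eta^{-j}\le2j\,m^{1/q-1/2}M^{\kappa\ln(1/\eta)}\to0,\qquad
\rho_0\rho^{-j}\ge\frac{M^{b-1/r}}{8C}\Big(\frac{n^{-1/q}}\rho\Big)^j\to\infty.$$
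Fix $\varepsilon$ so small that $j,m\ge1$ and
$$\eta_0\le\eta^j,\qquad\rho_0\rho^{-j}>2. \tag{11}$$

We prove the following by induction on $i=0,\dots,j$.

*Claim. Take a vertex of the tree with at least $mn^i$ levels below it, and a measure $\nu$ on $B$ of mass at most $j-i$. Then there are a descendant $mn^i$ levels lower and a functional $G\in B^*$ such that*
$$\int|\langle G,x\rangle|\,d\nu\le\eta_0\eta^{-i},\qquad|\langle G,x_\omega\rangle-\rho_0\rho^{-i}|\le\eta_0\eta^{-i} \tag{12}$$
*for every path $\omega$ through that descendant.*

For $i=0$, choose the next $m$ signs at random, and let $S=\sum\omega_tg_t$ over these levels. The expectations of
$$\|S\|_*,\qquad\int|\langle S,x\rangle|\,d\nu,\qquad\Big|\sum\omega_ts_t\Big|$$
are at most $Cm^{1-b}$, $j\sqrt m$ and $\sqrt m$, respectively. By Markov's inequality, some choice of signs makes each quantity at most four times its bound. By (7), every path continuing this choice satisfies
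$$|\langle S,x_\omega\rangle-m\varepsilon|\le4\sqrt m+m\varepsilon^r\le5\sqrt m.$$
So $G=S/(4Cm^{1-b})$ satisfies (12).

For $i\ge1$, play against the searcher's winning strategy. When it names $\nu_t$, apply the claim for $i-1$ to the current vertex and the measure $\nu+\nu_t$. Answer with the resulting functional $G_t$, and move to the resulting descendant. The answer is legal, since $\eta_0\eta^{-(i-1)}\le\eta$ by (11).

After $n$ rounds the searcher has won, so there are coefficients $c_t$ as in (10) for $G_1,\dots,G_n$. Then $G=\sum c_tG_t$ belongs to $B^*$ and satisfies (12). The claim is proved.

Now take $i=j$ and $\nu=0$ at the root. Since $|\langle G,x_\omega\rangle|\le1$, we get $\rho_0\rho^{-j}\le1+\eta_0\eta^{-j}\le2$. This contradicts (11). ∎

## 3. On hard functionals with a small total jump of the subgradient

We now define the smoothness class and construct the functionals to which Theorem 1 will be applied.

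**Definition 4.** Let $f:E\to\mathbb R$ be locally Lipschitz. A segment $[x,y]$ is *regular* if:

1. its points of nondifferentiability of $f$ form a finite set or a sequence converging to $y$;
2. the diameters of $\partial f$ at these points sum to at most $\delta$;
3. $\nabla f$ is $L$-Lipschitz on every subsegment containing no such point.

For a convex body $Q$, we say that $f$ has a *$(\delta,L)$-Lipschitz subgradient* on $Q$ if the endpoints of regular segments are dense in $Q\times Q$. We then write $f\in C^{1,1}_{L,\delta}(Q)$.

**Remark 1.** In [1] the conditions are imposed on all segments, and the singular set is countable. In dimension at least two this leaves no kinks in the interior of $Q$, because an almost straight broken line can avoid a countable set. Requiring only a dense set of segments admits kinks along hypersurfaces. It also preserves the part of (1) that the methods use, as the next lemma shows.

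**Lemma 3.** *Let $f\in C^{1,1}_{L,\delta}(Q)$ and $x\in\operatorname{int}Q$. Suppose that $f(z)\ge f(x)+\langle g,z-x\rangle$ on $Q$. Then*
$$f(y)\le f(x)+\langle g,y-x\rangle+\delta\|y-x\|+\tfrac L2\|y-x\|^2\qquad\forall y\in Q. \tag{13}$$

*Proof.* Put $h=y-x$ and $\varphi(t)=f(x+th)$, and take a small $a>0$. Suppose first that $[x-ah,y]$ is regular. The one-sided limits of $\nabla f$ at a singular point belong to $\partial f$ there. Hence $\varphi'(t)-\varphi'(s)\le\delta\|h\|+L\|h\|^2(t-s)$ for almost all $s<t$. Averaging over $t\in[0,1]$ and $s\in[-a,0]$ gives
$$\varphi(1)-\varphi(0)\le\frac{\varphi(0)-\varphi(-a)}a+\delta\|h\|+\frac{1+a}2L\|h\|^2.$$
By density and continuity, this holds without the regularity assumption. The difference quotient is at most $\langle g,h\rangle$. Let $a\to0$. ∎

**Definition 5.** A locally Lipschitz $F:\mathbb R^n\to\mathbb R$ is a *chain with gap $\Delta$* if, for some $\tau>0$:

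1. $F(u)=F(u_1,\dots,u_k,0,\dots,0)$ whenever $1\le k\le n$ and $|u_k|,\dots,|u_n|<\tau$;
2. $F(u)\ge F(v)+\Delta$ whenever $|u_n|<\tau$ and $|v_i+1|<\tau$ for all $i$.

**Example 2.** The classical functional $F(u)=\max_i(u_i-2i\tau)$ of [2] is a chain with gap $1-2n\tau$. However, for any $a>0$, it has $n-1$ kinks along the segment $u_i(t)=2i\tau+a(2it-i^2)$, $1\le t\le n$. So its total jump is of order $n$.

Most of these kinks can be removed while keeping the chain property.

**Theorem 2.** *There is an absolute constant $C$ with the following property. For every $n\ge2$ there are chains $F_1,F_2,F_3$ with gap $1/400$, for which the points $v$ in Definition 5 are global minimizers. For every linear map $A:E\to\ell_\infty^n$ with $\|A\|\le2\sqrt n$:*

1. *$F_1\circ A$ is convex and piecewise linear, and belongs to $C^{1,1}_{0,\delta}(3B)$ with $\delta=C\|A\|\ln^3n$;*
2. *$F_2\circ A$ is convex, and its gradient is $C\|A\|^2n\ln n$-Lipschitz;*
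3. *$F_3\circ A$ is quasiconvex, its gradient is $C\|A\|^2\ln n$-Lipschitz, and the gradient vanishes only at global minimizers.*

Part 2 is a version of the local smoothing of [3]. All three parts use the stability of a randomly perturbed maximum, an idea from [14].

**Lemma 4.** *Let $\xi_1,\dots,\xi_K$ be independent, with density proportional to $e^{-\lambda z}$ on $[0,1]$, where $\lambda=\ln(K+1)$. Let $Y_P=a_P+w_P\xi_P$ with fixed $a_P,w_P$, and let $h\ge0$. The probability that some $P$ with $w_P>0$ satisfies*
$$0\le Y_P-\max_{P'\ne P}Y_{P'}\le hw_P$$
*is at most $2\lambda h$.*

*Proof.* The density at $z\in[0,1]$ equals $\lambda(\Pr(\xi>z)+1/K)$. Therefore, for every real $z$,
$$\Pr(z\le\xi\le z+h)\le\lambda h(\Pr(\xi>z)+1/K).$$
Condition on all variables except $\xi_P$. The event for $P$ then has probability at most $\lambda h(\Pr(Y_P\text{ is the unique maximum})+1/K)$. Sum over $P$. ∎

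*Proof of Theorem 2.* **Part 1.** Put $\mu=1/(4n)$ and $\tau=\mu/4$. Consider the $K=n(n+2)$ pairs $P=(i,w)$, where $1\le i\le n$ and $w$ is one of the affine functions $\mu,\pm u_i,\dots,\pm u_n$. Define
$$Y_P(u)=u_i-i\mu+\frac{1+\xi_P}8\,w(u),\qquad F_\xi(u)=\max\Big\{-\frac12,\ \max_PY_P(u)\Big\}.$$
Each $Y_P$ is $\frac54$-Lipschitz in $\ell_\infty^n$. Put $T_i(u)=\max\{\mu,|u_i|,\dots,|u_n|\}$. Comparing pairs with the same index $i$ shows that
$$Y_{(i,w)}(u)=\max_PY_P(u)\quad\Longrightarrow\quad w(u)\ge T_i(u)/2. \tag{14}$$
Thus the size of the perturbation of coordinate $i$ is tied to the size of the coordinates from $i$ onward. It is tiny when these are near zero, which preserves the chain. It is large when they are large, which limits the number of kinks.

*The chain property.* Let $|u_k|,\dots,|u_n|<\tau$. By (14), no pair with $w=\pm u_j$, $j\ge k$, is maximal. For $i>k$,
$$Y_{(i,\mu)}(u)<-k\mu-\mu/2<Y_{(k,\mu)}(u).$$
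So the maximum is taken over a fixed set of pairs that involve only $u_1,\dots,u_k$.

If $|u_n|<\tau$, then $F_\xi(u)\ge-5/16$. At the points $v$ of Definition 5, all $Y_P(v)<-1/2$. Hence every average of the functionals $F_\xi$ is a convex chain with gap $3/16$, minimized at these points.

*The expected number of kinks.* Fix a segment $u(t)=u+th$, $0\le t\le1$, with $\|h\|_\infty\le12\sqrt n$. Let $Z(\xi)$ be the number of breakpoints of $t\mapsto\max_PY_P(u(t))$ in $(0,1)$. Put
$$b_i=\max_{j\ge i}|h_j|,\qquad\sigma(t)=\max_i\frac{b_i}{T_i(u(t))}.$$

Suppose there is a breakpoint between $t$ and $t'>t$. Choose maximal pairs $P$ at $t$ and $P'$ at $t'$; they are different. Suppose that the index $i$ of $P=(i,w)$ is at most that of $P'$. Both affine functions then have slopes of absolute value at most $\frac54b_i$ along the segment. By (14),
$$Y_P(u(t))-Y_{P'}(u(t))\le\tfrac52b_i(t'-t)\le40\,\sigma(t)(t'-t)\,\frac{w(u(t))}8.$$
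The other ordering of the indices gives the symmetric inequality at $t'$. By Lemma 4, the probability of a breakpoint in $(t,t')$ is at most $80\lambda(t'-t)(\sigma(t)+\sigma(t'))$.

A fixed point is a breakpoint with probability zero, again by (14) and Lemma 4. Summing over finer and finer partitions and using Fatou's lemma, we obtain
$$\mathbb EZ\le160\lambda\int_0^1\sigma(t)\,dt. \tag{15}$$

Indices with $b_i<\mu$ contribute at most $1$ to $\sigma$. For $l\ge0$, consider the indices with $2^l\mu\le b_i<2^{l+1}\mu$. Let $j$ be the last index with $|h_j|\ge2^l\mu$, and let $t_l\in\mathbb R$ be the zero of $u_j(t)$. All the indices under consideration satisfy $i\le j$, so
$$\frac{b_i}{T_i(u(t))}\le2\min\Big\{2^l,\frac1{|t-t_l|}\Big\}.$$
The integral of the right side over $[0,1]$ is at most $4(l+1)$. Only values with $2^l\le48n^{3/2}$ occur. So (15) gives $\mathbb EZ=O(\ln^3n)$, uniformly over the segments.

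*Passing to a finite average.* The number $Z$ is determined by the signs of the differences $Y_P-Y_{P'}$ at the two endpoints, and of the $3\times3$ determinants with rows $(1,Y_P(u(0)),Y_P(u(1)))$. Each of these expressions is affine in each single $\xi_P$.

So, as a function of one $\xi_P$, the number $Z\le K$ is constant on each of a number of intervals bounded in terms of $n$ alone. Replace the laws of the $\xi_P$, one at a time, by a finitely supported law on $[0,1]$ with a sufficiently close distribution function. This changes $\mathbb EZ$ by at most $1$, simultaneously for all segments.

Let $F_1=\mathbb EF_\xi$ under this finite law. Segments in $3B$ are mapped by $A$ to segments of length at most $12\sqrt n$. For a dense set of them, no two distinct affine pieces of the finitely many functionals $F_\xi\circ A$ agree at an endpoint. On such a segment, every singular point of $F_\xi\circ A$ is a breakpoint of its restriction.

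There are at most $Z(\xi)+2$ such points, the extra two coming from the constant $-1/2$. At each of them the subdifferential has diameter at most $\frac52\|A\|$. The total jump of $F_1\circ A$ is therefore at most $\frac52\|A\|(\mathbb EZ+2)$, and its gradient is constant between singular points. This proves part 1.

**Part 2.** Now put $\tau=1/(96n)$. Let $F_2(u)$ be the expected maximum of the $K=2n+1$ quantities
$$u_i-3i\tau+\tau\xi_i,\qquad\frac{u_i-1}4+\frac{\xi_{n+i}}{32}\quad(1\le i\le n),\qquad-\frac7{16}+\frac{\xi_{2n+1}}{32}.$$

Suppose that $|u_k|,\dots,|u_n|<\tau$. The $k$-th quantity of the first kind exceeds $-(3k+1)\tau$, which is at least $-1/24$. Every quantity involving a coordinate $u_i$ with $i>k$ is smaller. This gives the first chain condition, and also $F_2(u)\ge-1/24$ whenever $|u_n|<\tau$.

At the points $v$ of Definition 5, the last quantity is always the largest. So these points are global minimizers, and $-7/16\le\min F_2\le-13/32$. This gives the required gap.

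The maximum is almost surely unique, so $\nabla F_2$ is the expected gradient of the maximal quantity. If the maximal quantities at $u$ and $u'$ differ, the lead at $u$ is at most $2\|u-u'\|_\infty$. Lemma 4 gives
$$\|\nabla F_2(u)-\nabla F_2(u')\|_1\le\frac{8\lambda}w\|u-u'\|_\infty, \tag{16}$$
where $w$ is the smallest coefficient of $\xi$ among the quantities that can be maximal at $u$. Since $w\ge\tau$, part 2 follows.

**Part 3.** The $i$-th quantity of the first kind can be maximal only if $u_i\ge(u_i-1)/4$, that is, $u_i\ge-1/3$. In that case $F_2(u)\ge-1/3$. So (16) holds with $w=1/32$ whenever $F_2(u)<-1/3$.

Put $F_3=\phi(F_2)$, where
$$\phi'(s)=\tau+\max\{0,-\tfrac13-s\}.$$
Since $\phi'>0$, the functional $F_3\circ A$ is quasiconvex, and its gradient vanishes only at global minimizers. Also, $F_3$ is a chain with gap at least $\frac12(\frac{13}{32}-\frac13)^2>\frac1{400}$.

We have $\phi'(F_2)\le1$ everywhere, and $\phi'(F_2)=\tau$ where $F_2\ge-1/3$. Both $F_2$ and $\phi'$ are $1$-Lipschitz. Therefore (16) gives
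$$\|\nabla F_3(u)-\nabla F_3(u')\|_1\le(256\lambda+1)\|u-u'\|_\infty,$$
as required. ∎

## 4. Application: optimal convergence rates for convex and quasiconvex objective functionals of this smoothness class

We consider the problem
$$f(x)\to\min_{x\in B}. \tag{17}$$
Balls of other radii reduce to this case by scaling. Assume $L+\delta>0$. The objective belongs to one of three classes:

- **Lip:** convex $1$-Lipschitz functionals on $E$.
- **Conv:** convex functionals on $E$ that belong to $C^{1,1}_{L,\delta}(3B)$ and have a global minimizer in $B$.
- **Quasi:** quasiconvex functionals on $E$ with the same two properties, such that $0\in\partial f(x)$ only at global minimizers.

The last condition corresponds to the exclusion of inflection points in [1]. Note that Conv is contained in Quasi.

A method knows $E$ and may be randomized. It makes $N$ adaptive queries in $B$ and outputs a point of $B$. Each query returns the value of $f$ and a subgradient. In the lower bounds we even allow it to return the whole subdifferential. For each class, define
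$$\mathcal E(N)=\sup_{E\in\mathcal X}\ \inf_{\text{methods}}\ \sup_f\ \mathbb E\Big[f(x_{\rm out})-\min_Bf\Big].$$

The upper bounds come from two known methods. The first is the normalized mirror descent of [1], without functional constraints and written in dual-averaging form. Its analysis for quasiconvex objectives goes back to Nesterov; see [15]. The second is accelerated mirror descent; see [16, 17] for uniformly convex prox-functions. Let $d$ be a prox-function of admissible order $r$ with bound $\Theta$.

**Algorithm 1 (normalized mirror descent).** Put $\beta=N^{1-1/r}$. For $t=1,\dots,N$:

1. Set $x_t=\arg\min_B\{\beta d+\langle g_1+\dots+g_{t-1},\cdot\rangle\}$.
2. Obtain $g\in\partial f(x_t)$. If $g=0$, stop. Otherwise set $g_t=g/\|g\|_*$.

Output the queried point with the smallest value of $f$.

**Algorithm 2 (accelerated mirror descent).** Put $v=N^{-1/r}$, $\beta=N(\delta Nv+Lv^2)$, $\psi_0=\beta d$ and $y_0=z_0=\arg\min_Bd$. For $t=1,\dots,N$, with $\alpha_t=2/(t+1)$:

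1. Set $x_t=(1-\alpha_t)y_{t-1}+\alpha_tz_{t-1}$, and obtain $g_t\in\partial f(x_t)$.
2. Set $\ell_t=f(x_t)+\langle g_t,\cdot-x_t\rangle$ and $\psi_t=\psi_{t-1}+t\ell_t$.
3. Set $z_t=\arg\min_B\psi_t$ and $y_t=(1-\alpha_t)y_{t-1}+\alpha_tz_t$.

Output $y_N$.

**Theorem 3.** *Let $\mathcal X$ be any family of finite-dimensional normed spaces of unbounded dimension. Let $q=q(\mathcal X)$, $N\ge1$ and $n=N+1$. There is an absolute constant $c>0$ such that*
$$\mathcal E_{\rm Lip}(N)\ge n^{-1/q}, \tag{18}$$
$$\mathcal E_{\rm Quasi}(N)\ge c\Big(\frac{\delta\,n^{-1/q}}{\ln^3n}+\frac{L\,n^{-2/q}}{\ln n}\Big), \tag{19}$$
$$\mathcal E_{\rm Conv}(N)\ge c\Big(\frac{\delta\,n^{-1/q}}{\ln^3n}+\frac{L\,n^{-1-2/q}}{\ln n}\Big). \tag{20}$$
*Conversely, let $r$ be admissible with bound $\Theta$, and put $\varepsilon=(\Theta+2)N^{-1/r}$. The error of Algorithm 1 is at most $\varepsilon$ on* Lip *and at most $\delta\varepsilon+L\varepsilon^2/2$ on* Quasi. *The error of Algorithm 2 on* Conv *is at most*
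$$2(\Theta+1)\big(\delta N^{-1/r}+LN^{-1-2/r}\big).$$

*Proof.* **Lower bounds.** Let $F$ be a chain on $\mathbb R^n$ with parameters $\Delta,\tau$. Fix $0<\rho<n^{-1/q}$ and $0<\eta<\min\{1,\rho\tau\}$. Take a space $E$ and a winning strategy of the oracle from Theorem 1, and fix any method in $E$.

We construct nonrandom functionals $g_1,\dots,g_n$ together with a simulated run of the method. Its queries are $x_1,\dots,x_N$, and its output is $x_n$.

At stage $k$, the random points $x_1,\dots,x_k$ are already defined. Let $\nu_k$ be the average of their laws, and let $g_k$ be the oracle's answer to $\nu_k$. If $k\le N$, answer the query $x_k$ using
$$f_k(x)=F\big(\langle g_1,x\rangle/\rho,\dots,\langle g_k,x\rangle/\rho,0,\dots,0\big).$$
Finally, put $Ax=(\langle g_k,x\rangle/\rho)_{k\le n}$ and $f=F\circ A$. Note that $\|A\|\le1/\rho$.

The rules of the game give $\sum_{i\le k}\mathbb E|\langle g_k,x_i\rangle|\le n\eta$ for each $k$. So, with probability at least $1-n^2\eta/(\rho\tau)$,
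$$|(Ax_i)_k|<\tau\qquad\text{for all }i\le k\le n.$$
On this event, $f=f_i$ in a neighborhood of $x_i$ for every $i$. The simulated run therefore coincides with the true run on $f$.

Since the oracle wins, there is $\bar x\in B$ for which all coordinates of $A(-\bar x)$ differ from $-1$ by less than $\tau$. The second chain condition gives
$$\mathbb E\Big[f(x_{\rm out})-\min_Bf\Big]\ge\Delta\Big(1-\frac{n^2\eta}{\rho\tau}\Big). \tag{21}$$
The same argument applies to any positive multiple of $F$, with the gap multiplied accordingly.

For (18), use $\rho$ times the chain of Example 2. The resulting $f$ is convex and $1$-Lipschitz, and the gap is $\rho(1-2n\tau)$. Let $\eta\to0$, then $\tau\to0$, and then $\rho\to n^{-1/q}$.

For (19) and (20), take $\rho=\frac12n^{-1/q}$, so that $\|A\|\le2\sqrt n$. Choose $\eta$ so that the bracket in (21) is at least $1/2$. Use the chains
$$\frac{\delta\rho}{C\ln^3n}F_1,\qquad\frac{L\rho^2}{Cn\ln n}F_2,\qquad\frac{L\rho^2}{C\ln n}F_3.$$
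By Theorem 2, the first two give functionals in Conv and the third gives one in Quasi. In each case $-\bar x\in B$ is a global minimizer. The maximum of two lower bounds is at least half their sum, which proves (19) and (20). If $\delta$ or $L$ is zero, the corresponding chains are omitted.

**Upper bounds.** Let $x_*$ solve (17). If Algorithm 1 stops early, it has found a minimizer. Otherwise, (5) gives an index $t$ with $\langle g_t,x_t-x_*\rangle<\varepsilon$. This proves the bound on Lip.

For Quasi, first note that
$$f(y)<f(x),\quad g\in\partial f(x)\quad\Longrightarrow\quad\langle g,y-x\rangle\le0.$$
Indeed, quasiconvexity gives the corresponding inequality at all points of differentiability near $x$. It then passes to limits and convex combinations of gradients.

If $\varepsilon\le2$, choose $y$ with $\|y-x_*\|=\varepsilon$ and $\langle g_t,y-x_*\rangle=\varepsilon$. Then $y\in3B$ and $\langle g_t,y-x_t\rangle>0$, so $f(x_t)\le f(y)$. Lemma 3, applied at $x_*$ with $g=0$, gives
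$$f(y)-f(x_*)\le\delta\varepsilon+L\varepsilon^2/2.$$
If $\varepsilon>2$, Lemma 3 gives this bound at every point of $B$.

For Algorithm 2, put $W_t=t(t+1)/2$ and $s_t=\|z_t-z_{t-1}\|$. Lemma 3 and convexity give
$$W_tf(y_t)\le W_{t-1}f(y_{t-1})+t\ell_t(z_t)+\delta Ns_t+Ls_t^2.$$
By (4),
$$\min\psi_t\ge\min\psi_{t-1}+t\ell_t(z_t)+2\beta s_t^r.$$
Considering $s\le v$ and $s\ge v$ separately shows that $\delta Ns+Ls^2-2\beta s^r\le\beta/N$. Summing over $t$, we obtain
$$W_Nf(y_N)\le\min\psi_N+\beta\le W_Nf(x_*)+(\Theta+1)\beta.$$
Since $W_N\ge N^2/2$, the stated bound follows. ∎

**Remark 2.** The lower bounds also hold for $N$ rounds of parallel queries, provided the number of queries per round does not depend on $E$. One takes $\nu_k$ to be the average law of all queries made so far, and decreases $\eta$.

Every $r>q$ is admissible, so Theorem 3 gives the table in the Introduction. For $q=\infty$ the upper bounds in the first two rows hold for any output point. The remaining term $L/N$ follows from the proof for Algorithm 2 with $d=0$, using $s_t\le2$. Theorem 3 also shows that a single guarantee for any method implies a rate for mirror descent.

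**Corollary 1.** *Suppose that, for one value $N_0\ge1$ and some $\varepsilon_0\in(0,1)$, every $E\in\mathcal X$ has a randomized method with $N_0$ queries and expected error at most $\varepsilon_0$ on* Lip. *Then*
$$q\le q_0:=\frac{\ln(N_0+1)}{\ln(1/\varepsilon_0)}.$$
*For every $r>q_0$, mirror descent with suitable prox-functions has error $O(N^{-1/r})$ on* Lip *and $O(\delta N^{-1/r}+LN^{-2/r})$ on* Quasi, *uniformly over $\mathcal X$.*

*Proof.* By (18), $(N_0+1)^{-1/q}\le\varepsilon_0$. Now apply the upper bounds of Theorem 3. ∎

In particular, if $q=\infty$, no method with a dimension-free number of queries improves on the error $1$ that the origin already guarantees on Lip.

These results concern dimension-free rates on the ball of the norm that measures smoothness. They leave logarithmic gaps, and a further factor $N^{o(1)}$ when $q$ itself is not admissible. Within these limits, two conclusions follow. First, in every such geometry mirror descent attains the optimal exponents for quasiconvex objectives, and convexity improves only the smooth term. Second, summability of the jumps along segments does not improve the exponent of the nonsmooth term, even for convex piecewise linear functionals.

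## References

[1] F. S. Stonyakin. An analog of quadratic interpolation for a special class of non-smooth functionals and one of its applications to convergence rate estimates of adaptive mirror descent for constrained optimization problems (in Russian). arXiv preprint, December 2018.

[2] A. S. Nemirovsky, D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

[3] C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity* 31 (2015).

[4] J. Diakonikolas, C. Guzmán. Lower bounds for parallel and randomized convex optimization. *J. Mach. Learn. Res.* 21 (2020).

[5] B. Bullins, C. Guzmán, D. Martínez-Rubio, M. Molina. The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687, 2026.

[6] B. Maurey, G. Pisier. Séries de variables aléatoires vectorielles indépendantes et propriétés géométriques des espaces de Banach. *Studia Math.* 58 (1976).

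[7] G. Pisier. Martingales with values in uniformly convex spaces. *Israel J. Math.* 20 (1975).

[8] G. Pisier. *Martingales in Banach Spaces.* Cambridge University Press, 2016.

[9] N. Srebro, K. Sridharan, A. Tewari. On the universality of online mirror descent. *NIPS*, 2011.

[10] K. Sridharan. *Learning from an Optimization Viewpoint.* PhD thesis, Toyota Technological Institute at Chicago, 2012.

[11] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning* 2 (1988).

[12] A. Rakhlin, K. Sridharan, A. Tewari. Sequential complexities and uniform martingale laws of large numbers. *Probab. Theory Related Fields* 161 (2015).

[13] A. Dvoretzky. Some results on convex bodies and Banach spaces. *Proc. Internat. Sympos. Linear Spaces*, Jerusalem, 1961.

[14] A. Kalai, S. Vempala. Efficient algorithms for online decision problems. *J. Comput. System Sci.* 71 (2005).

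[15] Yu. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.

[16] A. S. Nemirovskii, Yu. E. Nesterov. Optimal methods of smooth convex minimization. *USSR Comput. Math. Math. Phys.* 25 (1985).

[17] A. d'Aspremont, C. Guzmán, M. Jaggi. Optimal affine-invariant smooth minimization algorithms. *SIAM J. Optim.* 28 (2018).
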